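# SHARP STEP SIZES FOR GRADIENT PROJECTION METHODS WITH ONE HALF-SPACE CORRECTION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Cui solve a monotone $L$-Lipschitz variational inequality, together with a fixed point problem for a relatively nonexpansive mapping $T$, by following each gradient projection step with a projection onto a half-space. We ask how many steps one such half-space can correct. Let the space be uniformly smooth and 2-uniformly convex with constant $c_1$. If $m$ steps of size $\lambda$ are taken and $T$ is applied after the $r$-th, the method converges for $\lambda L<c_1/\max\{r+1,m-r\}$. Convergence is weak when the duality mapping is weakly sequentially continuous, and a hybrid variant converges strongly without that assumption. The bound is optimal over this class of spaces. For $m=1$ it is optimal in each such space of dimension at least two. Hilbert spaces behave differently: for one operator and no $T$, the critical value of $m\lambda L/c_1$ tends to $2\pi$ in Hilbert spaces, but to $2$ over the whole class.

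*Mathematics Subject Classification:* 47J25, 47H05, 47H09, 46B20.

*Keywords:* Variational inequality, generalized projection, relatively nonexpansive mapping, step size, Opial's inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. We write $VI(C,A)$ for the set of $p\in C$ satisfying
$$\langle u-p,Ap\rangle\ge0,\qquad\forall u\in C.\tag{1.1}$$

**Definition 1.1.** The operator $A$ is *monotone* on a set $S$ if $\langle u-v,Au-Av\rangle\ge0$ for all $u,v\in S$. It is *$L$-Lipschitz* if $\|Au-Av\|\le L\|u-v\|$ for all $u,v\in E$.

Let $T$ be relatively nonexpansive (notation is recalled in Section 2). Nakajo [11] observed that, with
$$y=\Pi_CJ^{-1}(Jx-\lambda Ax),\qquad z=Ty,$$
every $u\in VI(C,A)\cap F(T)$ satisfies
$$\phi(u,z)\le\phi(u,x)-\phi(y,x)-2\lambda\langle y-u,Ax-Ay\rangle.\tag{1.2}$$
He built strongly convergent hybrid methods on this inequality. Liu and Cui [9] simplified them by moving $x$ towards its generalized projection onto the half-space (1.2) alone. They obtained weak convergence for $\lambda L<c_1/2$, where $c_1$ is the 2-uniform convexity constant of $E$ and $J$ is weakly sequentially continuous.

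When $T$ is applied before the gradient step, their proof allows $\lambda L<c_1$. This difference is recorded, but not explained, in [9, Remark 3.10]. Moreover, (1.2) telescopes, so a single half-space can be formed after any number of steps. This suggests three questions.

**(Q1)** Is the factor two between the two orders real?

**(Q2)** If one half-space has to correct $m$ gradient projection steps, with $T$ applied after the $r$-th, how large can $\lambda$ be?

**(Q3)** In the bounds of [9], the Banach result is the Hilbert result with $L$ replaced by $L/c_1$. Does this persist for the optimal bounds when $m>1$?

The answer to (Q1) is yes, in every space of the class with dimension at least two (Theorem 3.5). The table answers (Q2), and shows that the answer to (Q3) is no. Here "Banach" means the whole class of uniformly smooth, 2-uniformly convex spaces. Below each threshold the method converges, in the sense of Remark 3.2. Above it, some solvable problem has a non-solution from which the method never moves.

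| Spaces | Problem | Threshold for $\lambda L$ | Theorems |
|---|---|---|---|
| Banach | one or several operators, with $T$ | $c_1/\max\{r+1,m-r\}$ | 3.4, 3.8 |
| Hilbert | $m$ operators monotone on $E$, with $T$ | $\min\{\frac1{r+1},\tan\frac{\pi}{2(m-r+1)}\}$ | 3.9 |
| Banach | one operator, no $T$, $m$ odd | $2c_1/(m+1)$ | 4.1 |
| Hilbert | one operator, no $T$ | $(2\pi+o(1))/m$ | 4.2 |

For $m=1$ and no $T$, the Hilbert space method is the projection and contraction method of Solodov–Tseng [15] and He [6]. Cegielski and Censor [4] used a telescoped half-space for strings of cutters, where no step size occurs. The Lookahead method corrects several forward steps by averaging. Its convergence for unconstrained Euclidean problems is studied in [13] for two inner steps, and in [14] for more.

Our general convergence argument follows [9, 11]. What is new is the estimate of the depth of the half-space and the matching examples. The Banach estimate is a form of Opial's inequality [12] in the discrete version of Lasota [8]. The constant $2\pi$ is that of Yorke's bound on periods of Lipschitz flows [17], and we use Wirtinger's inequality as Busenberg, Fisher and Martelli [3] did for that bound.

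## 2. Preliminaries

Throughout, $E$ is uniformly smooth and 2-uniformly convex. The normalized duality mapping $J:E\to E^*$ is then a bijection, uniformly continuous on bounded sets, and $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $E^*$. The function
$$\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$$
lies between $(\|u\|-\|v\|)^2$ and $(\|u\|+\|v\|)^2$, and
$$\phi(u,v)+\phi(v,w)-\phi(u,w)=2\langle u-v,Jw-Jv\rangle.\tag{2.1}$$
A smooth space is 2-uniformly convex exactly when
$$\phi(u,v)\ge c_1\|u-v\|^2,\qquad\forall u,v,\tag{2.2}$$
for some $c_1>0$ [16]. We always take the largest such $c_1$. It equals $1$ in Hilbert spaces, and is at least $\nu-1$ in subspaces of $\ell_\nu$, $1<\nu\le2$ [2].

For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ on $K$.

**Lemma 2.1.** ([1]) *A point $z\in K$ equals $\Pi_Kx$ if and only if $\langle u-z,Jx-Jz\rangle\le0$ for all $u\in K$. In that case $\phi(u,z)+\phi(z,x)\le\phi(u,x)$ for all $u\in K$.*

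**Lemma 2.2.** ([7]) *If $\phi(u,x_{n+1})\le\phi(u,x_n)$ for all $u\in K$ and all $n$, then $\{\Pi_Kx_n\}$ converges strongly.*

**Lemma 2.3.** (Minty; see [11]) *If $A$ is continuous and monotone on $K$, then $VI(K,A)=\{p\in K:\langle u-p,Au\rangle\ge0\ \ \forall u\in K\}$.*

A mapping $T:E\to E$ with fixed point set $F(T)\ne\emptyset$ is *relatively nonexpansive* [10] if

(i) $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in E$;

(ii) $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$ imply $p\in F(T)$.

Then $F(T)$ is closed and convex [10]. Every $\Pi_K$ is relatively nonexpansive, by Lemma 2.1 and the weak closedness of $K$.

**Lemma 2.4.** *For every $c>c_1$ there are $x\ne y$ such that $g=Jx-Jy$ and $\sigma=\langle x-y,g\rangle$ satisfy $\|g\|^2<c\sigma$ and $\phi(y,x)\le\sigma$.*

*Proof.* Suppose $\langle x-y,Jx-Jy\rangle\le\|Jx-Jy\|^2/c$ for all $x,y$. Integration along a segment of $E^*$ gives
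$$\|Jv+\eta\|^2\le\|v\|^2+2\langle v,\eta\rangle+\|\eta\|^2/c.$$
Since $\|u\|^2\ge2\langle u,Jv+\eta\rangle-\|Jv+\eta\|^2$, the choice $\eta=cJ(u-v)$ yields $\phi(u,v)\ge c\|u-v\|^2$. This contradicts the maximality of $c_1$, so some pair satisfies $\|g\|^2<c\sigma$. As $\phi(x,y)+\phi(y,x)=2\sigma$, the second inequality holds after interchanging $x$ and $y$ if necessary. □

**Lemma 2.5.** *Let $E$ be a Hilbert space and let $A$ be $L$-Lipschitz. For every closed polygon of length at most $\Lambda$,*
$$\Big|\oint\langle Ay,dy\rangle\Big|\le\frac{L\Lambda^2}{2\pi}.$$

*Proof.* We may assume that the length is $\Lambda>0$. Parametrize by arc length. Then $a(t)=Ay(t)$ is $\Lambda$-periodic and $L$-Lipschitz, and subtracting its mean $\bar a$ does not change the integral. Wirtinger's inequality gives $\|a-\bar a\|_{L^2}\le\frac{\Lambda}{2\pi}L\sqrt\Lambda$, while $\|y'\|_{L^2}=\sqrt\Lambda$. Apply the Cauchy–Schwarz inequality. □

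## 3. Main results

Fix $m\ge1$ and $0\le r\le m$, and put
$$N=m+1,\qquad G=\{1,\dots,N\}\setminus\{r+1\},\qquad\kappa=\max\{r+1,m-r\}.$$
We allow a different variational inequality at each step, as in the common solution problem of [5]. For $i\in G$ let $K_i\subset E$ be closed and convex, and let $A_i:E\to E^*$. A *problem* consists of such data and a relatively nonexpansive $T:E\to E$ satisfying:

**(B1)** $D=F(T)\cap\bigcap_{i\in G}VI(K_i,A_i)\ne\emptyset$.

**(B2)** $A_i$ is monotone on $K_i$.

**(B3)** $A_i$ is $L$-Lipschitz on $E$.

The problem is *single* if all $(K_i,A_i)$ equal one pair $(C,A)$. The Lipschitz condition is imposed on $E$ because, here as in [9], the iterates may leave $C$.

**Algorithm 3.1.** Given $x\in E$ and $\lambda>0$, form the chain
$$\begin{cases}y_0=x,\\ y_i=\Pi_{K_i}J^{-1}(Jy_{i-1}-\lambda A_iy_{i-1}),&i\in G,\\ y_{r+1}=Ty_r,\end{cases}$$
and the continuous affine function
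$$\Psi(u)=\phi(u,y_N)-\phi(u,x)+\sum_{i\in G}\Big[\phi(y_i,y_{i-1})+2\lambda\langle y_i-u,A_iy_{i-1}-A_iy_i\rangle\Big].\tag{3.1}$$
Let $H_n=\{u:\Psi(u)\le0\}$ for $x=x_n$ and $\lambda=\lambda_n$, where $\inf\lambda_n>0$. Starting from $x_0\in E$, use one of the following updates:

(a) $x_{n+1}=J^{-1}(\alpha_nJx_n+(1-\alpha_n)J\Pi_{H_n}x_n)$, where $\alpha_n\in[0,1)$ and $\limsup\alpha_n<1$;

(b) $x_{n+1}=\Pi_{H_n\cap Q_n}x_0$, where $Q_n=\{u:\langle x_n-u,Jx_0-Jx_n\rangle\ge0\}$.

**Remark 3.2.** (1) For $m=1$, update (a) gives Algorithm 3.1 of [9] when $r=1$, and Algorithm 3.2 of [9] when $r=0$. Update (b) is Nakajo's, without the intersection with $C$.

(2) We say that the algorithm *converges* if, for every $x_0$, both of the following hold:

- With update (a) and $J$ weakly sequentially continuous, $x_n\rightharpoonup\lim_k\Pi_Dx_k$.
- With update (b), $x_n\to\Pi_Dx_0$.

(3) Put $\Delta(x)=\Psi(x)$. A point $x\notin D$ with $\Delta(x)\le0$ is called a *trap*. If $x_0$ is a trap and $\lambda_n\equiv\lambda$, then $x_0\in H_0$, so both updates give $x_n=x_0$ for all $n$.

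**Lemma 3.3.** *Suppose that $\sup\lambda_n<\infty$ and that, for some $\gamma>0$,*
$$\Delta(x)\ge\gamma\max_i\|y_i-x\|^2\tag{3.2}$$
*for all $x$ and all $\lambda\in\{\lambda_n\}$. Then Algorithm 3.1 converges.*

*Proof.* We proceed in four steps.

**Step 1.** *$D\subset H_n$.*

Put $g_i=Jy_{i-1}-Jy_i-\lambda(A_iy_{i-1}-A_iy_i)$. By (2.1),
$$\Psi(u)=\phi(u,Ty_r)-\phi(u,y_r)+2\sum_{i\in G}\langle u-y_i,g_i\rangle.\tag{3.3}$$
Lemma 2.1 and (B2) give
$$\langle u-y_i,g_i\rangle\le\lambda\langle u-y_i,A_iy_i\rangle\le\lambda\langle u-y_i,A_iu\rangle,\qquad u\in K_i.\tag{3.4}$$
For $u\in D$ the right side is nonpositive, and so $\Psi(u)\le0$.

**Step 2.** *If $\{x_n\}$ is bounded and $u_n-x_n\to0$ for some $u_n\in H_n$, then all weak cluster points of $\{x_n\}$ lie in $D$.*

For $p\in D$, neither $\Pi_{K_i}$ nor $T$ increases $\phi(p,\cdot)$. By induction on $i$, the chains starting from the $x_n$ are therefore bounded. Hence the slopes of the functions $\Psi$ are bounded by some $M$, and $\Delta(x_n)\le M\|x_n-u_n\|\to0$. By (3.2), $y_i-x_n\to0$ for each $i$, and so $g_i\to0$.

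Let $\hat x$ be a weak cluster point. It lies in each $K_i$, and in $F(T)$ because $y_r-Ty_r\to0$. Passing to the limit in (3.4) gives $\langle u-\hat x,A_iu\rangle\ge0$ for $u\in K_i$. Lemma 2.3 shows that $\hat x\in D$.

**Step 3.** *Update (a).*

Let $u_n=\Pi_{H_n}x_n$. Convexity of $\|\cdot\|^2$ on $E^*$ and Lemma 2.1 give
$$\phi(p,x_{n+1})\le\phi(p,x_n)-(1-\alpha_n)\phi(u_n,x_n),\qquad p\in D.$$
Thus Step 2 applies, and $\Pi_Dx_n$ converges to some $z$ by Lemma 2.2. A weak cluster point $\hat x$ satisfies $\langle\hat x-\Pi_Dx_n,Jx_n-J\Pi_Dx_n\rangle\le0$. Weak sequential continuity of $J$ gives $\langle\hat x-z,J\hat x-Jz\rangle\le0$, so $\hat x=z$.

**Step 4.** *Update (b).*

By induction and Lemma 2.1, $D\subset H_n\cap Q_n$ and $x_n=\Pi_{Q_n}x_0$. With $q=\Pi_Dx_0$,
$$\phi(x_{n+1},x_n)+\phi(x_n,x_0)\le\phi(x_{n+1},x_0)\le\phi(q,x_0).$$
So Step 2 applies with $u_n=x_{n+1}$. A weak cluster point $\hat x\in D$ satisfies
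$$\phi(q,x_0)\le\phi(\hat x,x_0)\le\lim_n\phi(x_n,x_0)\le\phi(q,x_0).$$
Therefore $\phi(q,x_n)\le\phi(q,x_0)-\phi(x_n,x_0)\to0$. □

**Theorem 3.4.** *Under* (B1)–(B3), *Algorithm 3.1 converges if $\sup\lambda_n<c_1/(\kappa L)$.*

*Proof.* Consider the closed polygon $y_0,\dots,y_N,y_0$, with sides
$$\delta_i=\|y_i-y_{i-1}\|\quad(1\le i\le N),\qquad\delta_{N+1}=\|y_N-x\|.$$
Let $W=\sum_{i\ne r+1}\delta_i^2$. By (2.2) and (B3),
$$\Delta(x)\ge c_1W-2\lambda L\sum_{i\in G}\delta_i\|y_i-x\|.$$
We estimate $\|y_i-x\|$ along the part of the polygon that avoids the step made by $T$. This gives
$$2\sum_{i\le r}\delta_i\|y_i-x\|\le2\sum_{j\le i\le r}\delta_i\delta_j\le(r+1)\sum_{i\le r}\delta_i^2,\tag{3.5}$$
$$2\sum_{i=r+2}^{N}\delta_i\|y_i-x\|\le2\sum_{r+2\le i<j\le N+1}\delta_i\delta_j\le(m-r)\sum_{i=r+2}^{N+1}\delta_i^2.$$
Hence $\Delta(x)\ge(c_1-\kappa\lambda L)W$. The same paths give
$$\max_i\|y_i-x\|^2\le(m+1)W.\tag{3.6}$$
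Thus (3.2) holds, and Lemma 3.3 applies. □

We now turn to optimality, beginning with (Q1).

**Theorem 3.5.** *Let $m=1$, $\dim E\ge2$ and $\lambda L>c_1/\kappa$. There is a problem with a trap in which $C=E$, the operator $A$ is the gradient of a convex quadratic function, and $T$ is the identity or a generalized projection onto a half-space.*

*Proof.* Take $x,y,g,\sigma$ from Lemma 2.4 with $c=\kappa\lambda L$, and define
$$Av=\Big(\frac1\lambda+\frac{L\langle v-x,g\rangle}{\|g\|^2}\Big)g.$$
This operator is monotone and $L$-Lipschitz. Its zero set $VI(E,A)$ is a hyperplane with normal $g$, which does not contain $x$. The gradient step from $x$ is $y$, and
$$2\lambda\langle y-x,Ax-Ay\rangle=-2\lambda L\sigma^2/\|g\|^2<-2\sigma/\kappa.$$

If $r=0$, then $\kappa=1$. Take $T=I$. Then $\Delta(x)<\phi(x,y)+\phi(y,x)-2\sigma=0$.

If $r=1$, then $\kappa=2$ and
$$\phi(y,x)+2\lambda\langle y-x,Ax-Ay\rangle<0.\tag{3.7}$$
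Choose $f\in E^*$ linearly independent of $g$. For $\varepsilon>0$ put
$$z=J^{-1}(Jx+\varepsilon f),\qquad K=\{v:\langle v-z,Jy-Jz\rangle\le0\},\qquad T=\Pi_K.$$
Then $Ty=z$ by Lemma 2.1. The normal $-g-\varepsilon f$ of $K$ is not parallel to $g$, so $K$ meets $VI(E,A)$ and (B1) holds. Finally, $\Delta(x)$ is the sum of $\phi(x,z)$ and the left side of (3.7). It is negative for small $\varepsilon$. □

**Remark 3.6.** The bound $c_1/(2L)$ is also optimal for Algorithm 3.3 of [9] with constant weight $\beta\in(0,1)$. There $Jz=\beta JTx+(1-\beta)Jy$, and $\Delta(x)$ is $\phi(x,z)$ plus $1-\beta$ times the left side of (3.7). Define $w$ by $Jw=Jx+((1-\beta)g+\varepsilon f)/\beta$, and let $T$ project onto $\{v:\langle v-w,Jx-Jw\rangle\le0\}$. Then $Tx=w$ and $Jz=Jx+\varepsilon f$, so the same argument applies.

For general $m$ we construct the space together with the problem. The next lemma turns a polygon in $\ell_1^n$ into a chain. It also covers the case where $T$ is *omitted*, by which we mean $N=m$, $G=\{1,\dots,m\}$ and no condition involving $T$.

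**Lemma 3.7.** *Let $v_0=0,v_1,\dots,v_N\in\mathbb R^n$. Let $M$ be an $n\times n$ matrix with entries in $[-1,1]$ such that $\langle v,Mv\rangle\ge0$ for all $v$. Suppose that $0<h_0<h$ and*
$$\Theta=\|v_N\|_1^2+\sum_{i\in G}\Big(\|v_i-v_{i-1}\|_1^2-2h_0\langle v_i,M(v_i-v_{i-1})\rangle\Big)<0.$$
*Then there is a finite-dimensional, uniformly smooth, 2-uniformly convex space $E$ in which, whenever $\lambda L=hc_1$, some single problem has a trap. The set $C$ is a simplex, $A$ is affine and monotone on $E$, and $T$, if present, is a generalized projection onto a segment of $C$.*

*Proof.* We proceed in four steps.

**Step 1.** *Make the vertices independent.*

Add $N+2$ coordinates, with unit vectors $e'_0,\dots,e'_{N+1}$, and extend $M$ by zeros. For $\delta>0$ put $b_i=v_i+\delta e_i'$ for $i\le N$, and $b_{N+1}=\delta e'_{N+1}$. These vectors form a basis of their span $X$.

Let $|\cdot|$ be the $\ell_\nu$ norm on $X$, where $1<\nu\le2$. Define $B:X\to X^*$ by $\langle u,Bv\rangle=n^{2/\nu-2}\langle u,Mv\rangle$. Then $B$ is monotone, and $|\langle u,Bv\rangle|\le|u||v|$ by Hölder's inequality. Fix $\delta$ and $\nu-1$ so small that
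$$|b_0-b_N|^2+\sum_{i\in G}\Big(|b_i-b_{i-1}|^2-2h_0\langle b_i-b_0,B(b_i-b_{i-1})\rangle\Big)<0.\tag{3.8}$$

**Step 2.** *Choose target values $d_{kj}$ for $\phi(b_k,b_j)$, up to a common factor.*

For any $d\ne0$ in $X$ there are quadratic forms $q\ge|\cdot|^2$ with $q(d)$ arbitrarily close to $|d|^2$. Indeed, write $u=sd+w$ with $w$ in a fixed complement of $d$, use
$$|u|^2\le(1+\eta)s^2|d|^2+(1+1/\eta)|w|^2,$$
and bound $|w|^2$ by a quadratic form in $w$.

For $0\le j\le N+1$ we choose a quadratic form $q_j\ge|\cdot|^2$, and numbers
$$d_{jj}=0,\qquad d_{kj}>q_j(b_k-b_j)\quad(k\ne j,\ 0\le k\le N+1).$$
First choose the forms and the numbers with $k\le j+1$ so that
$$d_{0N}+\sum_{i\in G}\Big(d_{i,i-1}-2h_0\langle b_i-b_0,B(b_i-b_{i-1})\rangle\Big)<0.\tag{3.9}$$
This is possible by (3.8), because each second index $j$ occurs in at most one of the numbers in (3.9). Next put
$$R=2h_0\max_{i,j,k}|\langle b_k-b_i,Bb_j\rangle|,$$
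and fix $S>R+2\max_{k\le j+1}d_{kj}$. Then
$$d_{ki}+d_{i,i-1}-d_{k,i-1}+S(k-i)+R<0\qquad(1\le i\le N,\ k\ne i)\tag{3.10}$$
holds for $k<i$. We obtain it for $k>i$ by choosing $d_{k,k-2},d_{k,k-3},\dots,d_{k0}$ sufficiently large, in this order.

**Step 3.** *Construct the norm.*

Define $t,f_j\in X^*$ by $t(b_k)=1$ and $f_j(b_k)=d_{kj}$. Fix $\omega>0$ with $\omega|b_k|^2<1$ for all $k$, and $\theta\in(0,1)$ with $\theta^2h\ge h_0$. For $\varepsilon>0$ set
$$P_j(u)=\big(t(u)-\tfrac\varepsilon2f_j(u)\big)^2+\varepsilon q_j(u-t(u)b_j)\quad(0\le j\le N+1),\qquad P_{N+2}(u)=\omega|u|^2.$$
Let $P=\max_jP_j$. For $j\le N+1$ and $k\ne j$,
$$P_j(b_j)=1,\qquad P_j'(b_j)=2t-\varepsilon f_j,\qquad P_j(b_k)=1-\varepsilon\big(d_{kj}-q_j(b_k-b_j)\big)+O(\varepsilon^2).$$
So for small $\varepsilon$, the function $P_j$ is the only one attaining the maximum at $b_j$.

By Young's inequality there is a constant $\Gamma$, independent of $\varepsilon$, with
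$$q_j(u-t(u)b_j)-t(u)f_j(u)\ge\theta|u|^2-\Gamma t(u)^2.$$
Also $P_j(u)=t(u)^2+O(\varepsilon)|u|^2$. Hence, for small $\varepsilon$,
$$P_j\ge\tfrac12t^2+\theta\varepsilon|\cdot|^2\quad(j\le N+1),\qquad P\le t^2+\omega|\cdot|^2.$$
Fix $\varepsilon$ so small that, in addition, $\theta\varepsilon/\omega\le\frac12$ and $(\nu-1)\omega|\cdot|^2\ge(\theta\varepsilon/\omega)P$. Then
$$P_j(u)-P_j(v)-\langle u-v,P_j'(v)\rangle\ge\frac{\theta\varepsilon}\omega P(u-v)\qquad(0\le j\le N+2).\tag{3.11}$$
Indeed, the left side equals $P_j(u-v)$ for $j\le N+1$, and is at least $(\nu-1)\omega|u-v|^2$ for $j=N+2$.

For $\rho>1$ let $E$ be the space $X$ with the norm
$$\|u\|^2=\Big(\sum_jP_j(u)^\rho\Big)^{1/\rho}.$$
This is an $\ell_{2\rho}$-sum of smooth norms in finite dimension, so it is uniformly smooth. Moreover $P\le\|\cdot\|^2\le(N+3)^{1/\rho}P$. For $v\ne0$,
$$2Jv=\sum_jw_jP_j'(v),\qquad w_j=\big(P_j(v)/\|v\|^2\big)^{\rho-1},\qquad\sum_jw_j\ge1.$$
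Convexity of the $\ell_\rho$ norm gives $\|u\|^2-\|v\|^2\ge\sum_jw_j(P_j(u)-P_j(v))$. By (3.11), $\phi(u,v)\ge(\theta\varepsilon/\omega)P(u-v)$; this is also clear for $v=0$. Thus, for large $\rho$,
$$c_1\ge\theta^2\varepsilon/\omega.\tag{3.12}$$
At $v=b_j$, as $\rho\to\infty$, the weight $w_j$ tends to $1$ and the others tend to $0$. Therefore $\|b_j\|\to1$, $Jb_j\to t-\frac\varepsilon2f_j$, and
$$\phi(b_k,b_j)\to\varepsilon d_{kj}.\tag{3.13}$$

**Step 4.** *Construct the problem.*

Let $C=\operatorname{conv}\{b_0,\dots,b_{N+1}\}$. Define $a\in X^*$ by $a(b_k)=-Sk$, and put
$$\lambda Au=\varepsilon\big(\tfrac12a+h_0Bu\big).$$
Then $A$ is monotone. Since $\omega|\cdot|^2\le\|\cdot\|^2$, the Lipschitz constant of $\lambda A$ is at most $\varepsilon h_0/\omega$. By (3.12), this is at most $hc_1=\lambda L$.

For $i\in G$ and $k\ne i$, identity (2.1) gives
$$\begin{aligned}2\langle b_k-b_i,Jb_{i-1}-\lambda Ab_{i-1}-Jb_i\rangle\le{}&\phi(b_k,b_i)+\phi(b_i,b_{i-1})-\phi(b_k,b_{i-1})\\&+\varepsilon S(k-i)+\varepsilon R.\end{aligned}$$
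By (3.10) and (3.13), the right side is negative for large $\rho$. Lemma 2.1 shows that the gradient projection step from $b_{i-1}$ is exactly $b_i$.

If $T$ is present, let it be the generalized projection onto $[b_{r+1},b_{N+1}]$. Taking $i=r+1$ and $k=N+1$ in (3.10), we get $\langle b_{N+1}-b_{r+1},Jb_r-Jb_{r+1}\rangle<0$ for large $\rho$. So $Tb_r=b_{r+1}$.

The chain from $b_0$ is therefore $b_0,\dots,b_N$. For $k\le N$,
$$2\lambda\langle b_k-b_{N+1},Ab_{N+1}\rangle\ge\varepsilon(S-R)>0,\qquad2\lambda\langle b_{N+1}-b_0,Ab_0\rangle\le\varepsilon(R-S)<0.$$
Hence $b_{N+1}\in D$ and $b_0\notin D$. Finally, $\Delta(b_0)/\varepsilon$ tends to the left side of (3.9) as $\rho\to\infty$. For large $\rho$, the point $b_0$ is a trap. □

**Theorem 3.8.** *Let $m\ge1$, $0\le r\le m$ and $h>1/\kappa$. There is a finite-dimensional, uniformly smooth, 2-uniformly convex space in which, whenever $\lambda L=hc_1$, some single problem has a trap.*

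*Proof.* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Put $s_0=0$ and $s_i=e_1+\dots+e_i$. Define $M$ by
$$\langle e_j,Me_i\rangle=\begin{cases}1,&j\le i,\\-1,&j>i.\end{cases}$$
It is the identity plus a skew-symmetric matrix, and
$$\langle s_i,Me_i\rangle=i,\qquad\langle s_n-s_i,-Me_i\rangle=n-i.\tag{3.14}$$
Fix $h_0\in(1/\kappa,h)$.

If $\kappa=r+1$ and $r\ge1$, take $n=r$, $v_i=s_i$ for $i\le r$, and $v_i=0$ for $i>r$. Then $\Theta=r-h_0r(r+1)<0$.

Otherwise $\kappa=m-r$. Take $n=\kappa+1$, $v_0=\dots=v_r=0$, and $v_{r+1+i}=s_n-s_i$ for $0\le i\le\kappa$. Then $\Theta=\kappa+1-h_0\kappa(\kappa+1)<0$.

In both cases Lemma 3.7 applies. □

In a Hilbert space, monotonicity improves the estimate for the steps that follow $T$. For example, when $m=2$ and $r=0$, the next theorem replaces $1/2$ by $1/\sqrt3$.

**Theorem 3.9.** *Let $E$ be a Hilbert space, let $k=m-r$, and put*
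$$h^*=\min\Big\{\frac1{r+1},\ \tan\frac\pi{2k+2}\Big\},\qquad\text{where }\tan\frac\pi2=\infty.$$

(i) *If* (B1)–(B3) *hold, every $A_i$ is monotone on $E$, and $\sup\lambda_n<h^*/L$, then Algorithm 3.1 converges.*

(ii) *If $\dim E\ge3$ and $\lambda L>h^*$, then some problem with $K_i=E$ and affine monotone operators $A_i$, not necessarily equal, has a trap.*

*Proof.* (i) Write $z_i=y_i-x$, $d_i=y_i-y_{i-1}$ and $a_i=\lambda(A_iy_i-A_iy_{i-1})$. With $W$ as in Theorem 3.4,
$$\Delta(x)=W-2\sum_{i\in G}\langle z_i,a_i\rangle.$$
Choose $h$ with $L\sup\lambda_n<h<h^*$, and put $\theta=L\sup\lambda_n/h<1$. The vectors $\tilde a_i=a_i/\theta$ satisfy $\|\tilde a_i\|\le h\delta_i$ and $\langle\tilde a_i,d_i\rangle\ge0$. We claim that
$$2\sum_{i\in G}\langle z_i,\tilde a_i\rangle\le W.\tag{3.15}$$
By (3.5), the terms with $i\le r$ contribute at most $\sum_{i\le r}\delta_i^2$.

For $0\le f<1$ we have $\|fd_i-\tilde a_i\|^2\le(f^2+h^2)\delta_i^2$, and so
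$$\begin{aligned}\delta_i^2-2\langle z_i,\tilde a_i\rangle-f\|z_{i-1}\|^2&=(1-f)\delta_i^2+2\langle z_i,fd_i-\tilde a_i\rangle-f\|z_i\|^2\\&\ge-\frac{f+h^2}{1-f}\|z_i\|^2.\end{aligned}\tag{3.16}$$
Let $\vartheta=\arctan h$ and $f_j=h\tan j\vartheta$. Since $(k+1)\vartheta<\pi/2$, we have $0=f_0\le\dots\le f_k<1$. The addition formula gives $f_j=(f_{j-1}+h^2)/(1-f_{j-1})$. Summing (3.16) with $i=r+1+j$ and $f=f_{j-1}$, for $1\le j\le k$, yields
$$\sum_{i=r+2}^N\big(\delta_i^2-2\langle z_i,\tilde a_i\rangle\big)\ge-f_k\|z_N\|^2\ge-\delta_{N+1}^2.$$
This proves (3.15). Hence $\Delta(x)\ge(1-\theta)W$, and (3.6) and Lemma 3.3 finish the proof.

(ii) Fix $h_0\in(h^*,\lambda L)$. We first specify points $y_i$ and monotone linear maps $M_i$ in the Euclidean plane $\mathbb C$, with $y_0=0$ and $\|M_i\|\le h_0/\lambda$. All unspecified points and maps are zero. The aim is to make
$$\Delta_0=|y_N|^2+\sum_{i\in G}\Big(|y_i-y_{i-1}|^2-2\lambda\langle y_i,M_i(y_i-y_{i-1})\rangle\Big)$$
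negative.

If $h^*=1/(r+1)$ and $r\ge1$, take $y_i=i$ and $\lambda M_i=h_0I$ for $1\le i\le r$. Then $\Delta_0=r-h_0r(r+1)<0$.

Otherwise $k\ge1$ and $h^*=\tan\vartheta$, where now $\vartheta=\pi/(2k+2)$. Take equally spaced points on a semicircle,
$$y_{r+1+j}=e^{\mathrm ij\vartheta}\cos j\vartheta\qquad(0\le j\le k),$$
and let $\lambda M_i$ be multiplication by $-\mathrm ih_0$ for $i>r+1$. The $k$ chords and $|y_N|$ all equal $\sin\vartheta$. Therefore
$$\begin{aligned}\Delta_0&=(k+1)\sin^2\vartheta-2h_0\sin\vartheta\sum_{j=1}^k\cos j\vartheta\,\cos(j-1)\vartheta\\&=(k+1)\sin\vartheta\,(\sin\vartheta-h_0\cos\vartheta)<0.\end{aligned}$$

To provide a common solution, we work in $\mathbb C\times\mathbb R$. Put $p_i=(y_{i-1}-y_i)/\lambda-M_iy_{i-1}$ and
$$A_i(v,t)=\big(M_iv+(1-\varepsilon t)p_i,\ \varepsilon\langle p_i,v\rangle\big).$$
Let $T$ be the projection onto the half-space
$$\{(v,t):\langle v-(1-\varepsilon t)y_{r+1},\,y_r-y_{r+1}\rangle\le0\}.$$
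For small $\varepsilon>0$ the $A_i$ are monotone and $L$-Lipschitz, and $(0,1/\varepsilon)\in D$. The origin is not in $D$: it is not a zero of $A_1$ in the first case, and not a fixed point of $T$ in the second.

For $\varepsilon=0$ the chain from the origin is $(y_i,0)$, and $\Delta(0)=\Delta_0$. By continuity, the origin is a trap for small $\varepsilon>0$. In higher dimensions, extend the $A_i$ by zero and $T$ by the identity on the orthogonal complement. □

## 4. Deduced results

We now omit $T$ and consider the single variational inequality (1.1). Each iteration consists of $m$ gradient projection steps and one correction. The function $\Psi$ is the same as for $T=I$, whatever the value of $r$. We assume that $VI(C,A)\ne\emptyset$ and that $A$ is monotone on $C$ and $L$-Lipschitz on $E$.

**Theorem 4.1.** *The algorithm converges if $\sup\lambda_n<c_1/(\lceil(m+1)/2\rceil L)$. For every $h>1/\lceil m/2\rceil$, some finite-dimensional, uniformly smooth, 2-uniformly convex space carries a problem with a trap when $\lambda L=hc_1$. In particular, for odd $m$ the bound $\lambda L<2c_1/(m+1)$ is optimal over this class of spaces.*

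*Proof.* The first assertion is Theorem 3.4 with $T=I$ and $r=\lfloor m/2\rfloor$.

For the second, let $n=\lceil m/2\rceil$ and $h_0\in(1/n,h)$, and use $M$ and $s_i$ from Theorem 3.8. Put $v_i=s_i$ for $i\le n$, and $v_{n+i}=s_n-s_i$ for $1\le i<n$. If $m$ is even, put $v_m=v_{m-1}$. By (3.14),
$$\Theta=2n-h_0n(n+1)-h_0n(n-1)=2n(1-h_0n)<0.$$
Apply Lemma 3.7. □

In a Hilbert space the admissible step is asymptotically $\pi$ times as large, for every constraint set.

**Theorem 4.2.** (i) *For every $\tau\in(0,2\pi)$ there is $m_0$, depending only on $\tau$, such that the algorithm converges in every Hilbert space whenever $m\ge m_0$ and $\sup\lambda_n\le\tau/(mL)$.*

(ii) *If $(m+1)\lambda L\ge2\pi$, there is a linear problem in the Euclidean plane in which every non-solution is a trap.*

*Proof.* (i) Write $h=\lambda L\le\tau/m$, and assume $m\ge\tau$, so that $h\le1$. Put
$$d_i=y_i-y_{i-1},\quad\delta_i=\|d_i\|,\quad\ell=\sum_{i=1}^m\delta_i,\quad\sigma=\|y_m-x\|,\quad\Lambda=\ell+\sigma.$$
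Since $2\sum_i\delta_i\|y_i-x\|\le\ell^2+\sum_i\delta_i^2$, we have $\Delta(x)\ge\sigma^2-h\ell^2$. It suffices to prove, for large $m$, that
$$\sigma^2\ge(\tau+1)\ell^2/m.\tag{4.1}$$
Indeed, (3.2) then holds with $\gamma=1/m$.

Fix $\eta>0$ with $\tau(1+\eta)^2<2\pi$. If $\sigma>\eta\ell$, then (4.1) holds once $m\ge(\tau+1)/\eta^2$. So assume $\Lambda\le(1+\eta)\ell$.

Let $I(u,v)$ be the integral of $\langle Ay,dy\rangle$ along the segment from $u$ to $v$. The projection inequality reads
$$\langle d_i+\lambda Ay_{i-1},u-y_i\rangle\ge0,\qquad u\in C.\tag{4.2}$$
For $i\ge2$ we may take $u=y_{i-1}$, which gives
$$\delta_i^2\le-\lambda\langle Ay_{i-1},d_i\rangle\le-\lambda I(y_{i-1},y_i)+h\delta_i^2/2.$$
Fix $1\le j\le m$. The closed polygon $y_j,\dots,y_m,y_j$ lies in $C$ and has length at most $\Lambda$. In particular $\|y_m-y_j\|\le\Lambda/2$. Monotonicity gives $I(y_j,y_m)\ge\langle Ay_j,y_m-y_j\rangle$. By Lemma 2.5, and then (4.2) with $i=j$ and $u=y_m$,
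$$\begin{aligned}\Big(1-\frac h2\Big)\sum_{i>j}\delta_i^2&\le\frac{h\Lambda^2}{2\pi}-\lambda\langle Ay_j,y_m-y_j\rangle\\&\le\frac{h\Lambda^2}{2\pi}+\langle d_j,y_m-y_j\rangle+\frac{h\Lambda\delta_j}2.\end{aligned}$$
Now $2\langle d_j,y_m-y_j\rangle=\|y_m-y_{j-1}\|^2-\|y_m-y_j\|^2-\delta_j^2$. Sum over $1\le j\le k$, where $k=\lceil\sqrt m\,\rceil$. With $w_i=\min\{i-\frac12,k\}$, we obtain
$$\Big(1-\frac h2\Big)\sum_{i=1}^mw_i\delta_i^2\le\frac{\sigma^2}2+\frac{h\Lambda^2}{2\pi}(k+\pi).$$
Since $\sum_i1/w_i\le m/k+1+\ln k$, the Cauchy–Schwarz inequality gives
$$\frac{\sigma^2}2\ge\frac{k\ell^2}m\left[\frac{1-\tau/(2m)}{1+k(1+\ln k)/m}-\frac{\tau(1+\eta)^2}{2\pi}\Big(1+\frac\pi k\Big)\right].$$
The bracket depends only on $m$, $\tau$ and $\eta$, and has a positive limit as $m\to\infty$. As $k\to\infty$, (4.1) follows for all large $m$.

(ii) Let $C=E=\mathbb C$, $\zeta=e^{2\pi\mathrm i/(m+1)}$ and $Av=(1-\zeta)v/\lambda$. Then $A$ is monotone, its only zero is $0$, and its norm is less than $2\pi/((m+1)\lambda)\le L$. The chain is $y_j=\zeta^jx$, and $g_j=\lambda Ay_j$ in (3.3). Hence, for $x\ne0$,
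$$\Delta(x)=2|x|^2\operatorname{Re}\Big[(1-\zeta)\sum_{j=1}^m(\zeta^j-1)\Big]=-2(m+1)(1-\operatorname{Re}\zeta)|x|^2<0.\qquad\square$$

**Remark 4.3.** The thresholds above concern the half-space defined by (3.1), and we make no claim that larger $m$ saves evaluations of $A$. We have not treated step sizes equal to a threshold. For $m\ge2$ we have not determined the exact threshold in an individual space such as $L_p$, $1<p<2$, or for a single problem with $T$ in a Hilbert space.
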